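# Minimax Limits of Meta-Learning for Layered Broadcasting under the Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**—Meta-learning has been proposed as a way to cut the number of channel samples needed to optimize the conditional value-at-risk (CVaR) rate of a layered broadcast. This paper determines how large the saving can be in the worst case. We consider a tail fraction $\beta\le 1/2$, bounded decoding thresholds, $D$ previous deployments with $N$ samples each, and a new deployment with $1\le K\le N$ samples. For selecting one of $2^d$ adaptation rules, we characterize the minimax gap to the best rule up to universal constants, jointly in all parameters. As $D\to\infty$, this gap, divided by the peak rate, does not vanish but has order $\min\{1,(\beta N(N-K+1))^{-1/2}\}$. When $K=N$, no number of previous deployments improves the worst-case order $1/(\beta\varepsilon^2)$ of the sample size needed for a normalized gap $\varepsilon$. When $K\le N/2$, the order can fall to $1/(\sqrt\beta\,\varepsilon)$ and no further, and the saving is at most logarithmic in $D$. At a fixed signal-to-noise ratio, these limits on $N$ also hold for arbitrary meta-learners. The lower bound combines moment matching with threshold secret sharing. It is attained by a debiased objective, but in general not by the empirical CVaR rate.

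## I. Introduction

With layered division multiplexing (LDM), a base station superimposes several codewords, and each client decodes as many as its channel allows [2]. For ultra-reliable services, Karasik, Simeone, Jang, and Shamai [1] proposed choosing the layers to maximize the $\beta$-CVaR rate, which is the mean rate of the worst $\beta$-fraction of clients. When the fading distribution is known only through $N$ samples, their bound on the optimality gap has order $\beta^{-1}\sqrt{\ln(N)/N}$. Since this deteriorates for small $\beta$, they use data from $D$ previous deployments to tune the initialization of the optimizer by model-agnostic meta-learning (MAML) [4]. Their simulations with Rician fading show large gains, but the meta-learning step is not analyzed.

This raises two questions. Can many previous deployments make up for a shortage of samples in each one? And how should the samples of a previous deployment be divided between adapting an allocation and evaluating it?

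For the expected rate, one held-out sample evaluates any adaptation rule without bias, and the remaining error averages out across deployments. The CVaR rate is a nonsmooth function of the fading distribution of *each* deployment. We show that it leaves an error that no averaging can remove, and we find the exact order of this error.

*Related Work:* Learning an LDM allocation from samples was studied in [1], [5]. For a single distribution, the empirical CVaR of a bounded variable has error of order $(\beta N)^{-1/2}$ [6], and learning bounds appear in [7], [8]. We take this order as the baseline. CVaR has also been used in meta-learning to protect the hardest tasks [9]. There the tail is taken across tasks, whereas here it is taken within each task.

Lower bounds for meta-learning are given in [10]. The references [11], [12] compare objectives with and without a train–validation split, and [13] shows that very few samples per task can suffice to learn a representation. These works do not treat a within-task CVaR.

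The closest results concern populations of coins. From $D$ coins tossed $N$ times each, the distribution of the biases can be estimated with optimal Wasserstein error of order $1/N$ when $N\lesssim\ln D$ [14]. The optimal order is $(N\ln D)^{-1/2}$ in a range of larger $N$ [15]. Smooth populations and identification limits are studied in [16], [17]. The two rates above reappear here when $\beta$ is constant and a constant fraction of the samples is held out. Those works do not evaluate thresholds that an arbitrary rule has fitted to the same real-valued data. Such fitting causes the dependence on $N-K$ in our results, which to our knowledge is new.

Moment matching and localized polynomial approximation are established tools for nonsmooth functionals [18]–[22], and the secret-sharing scheme is Shamir's [23]. The new technical steps are a system of shared secrets that limits the number of moments a learner can observe, and a polynomial estimator that meets this limit.

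*Main Contributions:* Assume $\beta\le1/2$, bounded decoding thresholds, and $1\le K\le N$ samples in the new deployment.

- We determine, up to universal constants, the minimax gap for selecting among $2^d$ adaptation rules. The worst case is over both the family of rules and the population of deployments.
- We construct two populations on which every meta-learner loses the same leading term against a transmitter that knows the population. For two or more layers, the prefactor in this bound is smaller at high signal-to-noise ratio (SNR).
- We give a meta-training objective that attains the minimax gap for selection. We also show that the empirical CVaR objective stays at the single-deployment order, even as $D\to\infty$.

*Organization:* Section II defines the problem, and Section III states the main results. Sections IV and V describe the hard populations and the optimal objective. Section VI concludes, and the Appendix contains the proofs.

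*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $x^-=(-x)^+$. Total variation distance is denoted by $\mathrm{TV}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## II. System Model and Problem Definition

We use the single-antenna quasi-static channel of [1], with transmit power $P>0$, unit noise power, and $M\ge1$ layers. An allocation $\theta$ consists of thresholds $0\le t_1\le\dots\le t_M\le S$ and power fractions $\lambda_m\ge0$ with sum at most one. Here $S>0$ is the bound also assumed in [1]. With $I_m=\sum_{i>m}\lambda_i$, a client with channel gain $g$ obtains the rate

$$
R(\theta,g)=\sum_{m=1}^M\rho_m\mathbf 1_{g\ge t_m},\qquad \rho_m=\log_2\frac{1+t_m(\lambda_m+I_m)P}{1+t_mI_mP}.
$$

Each $\rho_m$ is nondecreasing in $t_m$. Replacing every threshold by $S$ and telescoping gives

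$$
\sum_m\rho_m\le L\triangleq\log_2(1+SP).
$$

A *deployment* is a fading distribution, described by $F(t)=\Pr[g<t]$. We use the variational definition of the CVaR rate [1], [3],

$$
R_\beta(\theta;F)=\max_{y\ge0}\big\{y-\beta^{-1}\mathbb E(y-R(\theta,g))^+\big\}.
$$

This is the average of the quantiles of $R(\theta,g)$ over the levels in $(0,\beta)$. Since $R(\theta,\cdot)$ is nondecreasing,

$$
R_\beta(\theta;F)=\sum_{m=1}^M\rho_m\,\phi(F(t_m)),\qquad \phi(p)\triangleq(1-p/\beta)^+. \tag{1}
$$

A *population* $\Pi$ is a probability distribution over deployments. An *adaptation rule* $A$ is a measurable map from $K$ gains to an allocation. Its value is

$$
J_\Pi(A)=\mathbb E\,R_\beta\big(A(g_1,\dots,g_K);F\big),
$$

where $F\sim\Pi$ and the gains are independent draws from $F$. A transmitter that knows $\Pi$ can approach $J_\Pi^*=\sup_AJ_\Pi(A)$.

A *meta-learner* observes datasets $\mathcal G^1,\dots,\mathcal G^D$. Each consists of $N$ independent gains from its own deployment, and the deployments are drawn independently from $\Pi$. It returns a rule $\hat A$, possibly using randomization. Throughout,

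$$
0<\beta\le\tfrac12,\qquad 1\le K\le N,\qquad H\triangleq N-K+1.
$$

The protocol of [1] has $K=N$, that is, $H=1$.

In MAML, each initialization of the inner optimizer defines a rule. An initialization stored in $d$ bits therefore selects from at most $2^d$ rules. For an integer $d\ge1$, we define the minimax selection gap

$$
\mathcal E_d=\sup_{|\mathcal A|\le2^d}\ \inf_{\hat A}\ \sup_\Pi\Big\{\max_{A\in\mathcal A}J_\Pi(A)-\mathbb EJ_\Pi(\hat A)\Big\},
$$

where $\hat A$ must take values in the family $\mathcal A$.

Both benchmarks, $J_\Pi^*$ and the best value in $\mathcal A$, use only $K$ samples of the new deployment. Our lower bounds thus also hold against a transmitter that knows the new fading distribution. Our upper bounds refer to the stated benchmarks only.

## III. Optimality Gap and Sample Complexity

For $r\ge1$, let

$$
\eta_r=\min\Big\{1,\frac1{\sqrt{\beta Nr}}\Big\},\qquad f(r)=\ln\Big(e+\frac{\sqrt{\beta Nr}}{H}\Big),
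$$

and define

$$
\ell=\ln\Big(e+\frac Dd\Big),\qquad \Lambda=\min\Big\{H,\ 1+\frac{\ell}{f(\ell)}\Big\}. \tag{2}
$$

### A. Selecting an Adaptation Rule

The main result says that previous deployments multiply the effective sample size by $\Lambda$.

**Proposition 1.** *For all $P,S>0$, $0<\beta\le1/2$, $1\le K\le N$, and $M,D,d\ge1$,*

$$
\mathcal E_d\asymp\log_2(1+SP)\cdot\min\Big\{1,\ \frac1{\sqrt{\beta N\Lambda}}+\sqrt{\frac dD}\Big\}. \tag{3}
$$

*Proof:* See Appendix A. ∎

The term $\sqrt{d/D}$ is the usual cost of sampling deployments. The other term has three consequences.

- If $K=N$, then $\Lambda=1$ for every $D$.
- As $D\to\infty$, the gap settles at order $L\min\{1,(\beta N(N-K+1))^{-1/2}\}$. The floor is set by the *product* of the total and held-out sample sizes.
- Always $\Lambda\le2\ell$, and $\Lambda\asymp\ell$ once $H\ge\max\{\ell,\sqrt{\beta N\ell}\}$. If $\ell=o(N)$, holding out a vanishing fraction of the samples already gives the full order of the gain.

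**Corollary 1.** *Let $\varepsilon>0$ be below a universal constant. Then $\mathcal E_d\le\varepsilon L$ requires*

$$
N\ge c\max\Big\{\frac1{\sqrt\beta\,\varepsilon},\ \frac1{\beta\varepsilon^2\ln(e+D/d)}\Big\},\qquad D\ge \frac{c\,d}{\varepsilon^2}.
$$

*If $K\le N/2$, these conditions with $C$ in place of $c$ are sufficient. If $K=N$, then $N\ge c/(\beta\varepsilon^2)$ is necessary for every $D$.*

*Proof:* Apply (3) with $\Lambda\le\min\{H,2\ell\}$ and $H\le N$. For $K\le N/2$ we have $f(\ell)\le C\max\{1,\ell/N\}$, so $\Lambda\asymp\min\{N,\ell\}$. ∎

Hence $N$ can be far below $1/\beta$, where a typical dataset contains no client from the worst $\beta$-fraction. The price is that a large saving by a factor $r$ requires $D\ge d\,e^{cr}$.

### B. Unrestricted Meta-Learners

The term $(\beta N\Lambda)^{-1/2}$ is not caused by the restriction to a finite family. Let $L_1=L$, and let $L_M=\min\{L,1\}$ for $M\ge2$.

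**Proposition 2.** *Let $\Lambda$ be given by (2) with $d=1$. There are two populations such that every meta-learner satisfies, for at least one of them,*

$$
J_\Pi^*-\mathbb EJ_\Pi(\hat A)\ge c\,L_M\,\eta_\Lambda .
$$

*The same holds with gains restricted to four values if $\Lambda$ is replaced by $\min\{N,\ln(e+D)\}$.*

**Corollary 2.** *Suppose the transmitter is given the exact law of one $N$-sample dataset under $\Pi$. Its minimax gap to $J_\Pi^*$ lies between $cL_M\eta_H$ and $CL\eta_H$.*

*Proof:* See Appendix B for both statements. ∎

### C. Empirical CVaR Maximization

The meta-training objective of [1] is a smoothed empirical CVaR rate, summed over deployments. Even without smoothing, the empirical CVaR rate misses the factor $\Lambda$, whether or not the data are split.

**Proposition 3.** *Suppose rules are selected by their average empirical $\beta$-CVaR rate, computed on $n\in[N]$ fixed sample positions of each dataset. There are two constant rules and a population for which the gap tends, as $D\to\infty$, to at least $cL\min\{1,(\beta n)^{-1/2}\}$.*

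*Proof:* See Appendix C. ∎

## IV. Two Indistinguishable Populations

The lower bounds rest on the following construction.

**Proposition 4.** *For every $r\in[H]$ there are populations $\Pi_+,\Pi_-$, with finitely many possible gain values, that have the following properties.*

*(a) The laws $Q_\pm$ of one $N$-sample dataset satisfy $\mathrm{TV}(Q_+,Q_-)\le\frac12e^{-rf(r)}$. If $r=H$, then $Q_+=Q_-$.*

*(b) Every rule $A$ satisfies $\sum_{b=\pm}\big[J_{\Pi_b}^*-J_{\Pi_b}(A)\big]\ge cL_M\eta_r$.*

*The gain values can be chosen to avoid any given finite set. The statement also holds with $H$ replaced by $N$ throughout, including in $f$, and four gain values then suffice.*

*Proof:* See Appendix D. ∎

In both populations, a client is either weak or strong, and the probability $p$ of being weak is typically near $\beta$. A high-rate layer helps the worst $\beta$-fraction only in proportion to $\phi(p)$. Each deployment carries hint bits correlated with $\phi(p)$. The sign of the correlation is opposite in the two populations.

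The hints are secret-shared in the low-order digits of the gains. A hint can be read only when the number of weak samples lies in a window of length $O(H)$. The windows are placed so that $K$ samples often reveal one hint, while $N$ samples never reveal two. Previous deployments then expose only $O(H)$ weighted moments of the relation between a hint and $p$. All of these can vanish while the correlation with $\phi(p)$ remains of order $\eta_H$.

## V. A Debiased Meta-Training Objective

We now construct a score for a rule $A$ on one dataset $\mathcal G$. Let

$$
N_2=\min\{N-K,\lfloor N/2\rfloor\},\qquad N_1=N-N_2.
$$

Fix $r\in[N_2]$ with $\beta Nr\ge1$, and set

$$
\delta=128\big(\sqrt{\beta r/N_1}+r/N_1\big).
$$

For an ordering of the dataset, call the first $N_1$ samples the *pilot*. The pilot includes the $K$ samples given to $A$. Let $k(t)$ count the pilot samples below $t$. Let $Y_j(t)$ indicate that the first $j$ non-pilot samples are all below $t$, with $Y_0=1$. Then $\mathbb EY_j(t)=F(t)^j$.

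Let $q(p)=\sum_jq_jp^j$ be the polynomial of Lemma 2 in Appendix E, which approximates $\phi$ near $\beta$. Define

$$
\psi(t)=\begin{cases}
1-Y_1(t)/\beta,& k(t)<N_1(\beta-\delta),\\[2pt]
\sum_jq_jY_j(t),& N_1(\beta-\delta)\le k(t)<N_1(\beta+\delta),\\[2pt]
0,& k(t)\ge N_1(\beta+\delta).
\end{cases} \tag{4}
$$

**Algorithm 1: Debiased meta-training**

1. For each rule $A\in\mathcal A$ and each ordering of $\mathcal G^\tau$, apply $A$ to the first $K$ samples and compute $\sum_m\rho_m\psi(t_m)$.
2. Average over all orderings to obtain $\hat J(A;\mathcal G^\tau)$.
3. Return a rule that maximizes $\sum_{\tau=1}^D\hat J(A;\mathcal G^\tau)$.

**Proposition 5.** *Let $r\in[N_2]$ and $\beta Nr\ge1$. For every rule and every population,*

$$
|\mathbb E\hat J(A;\mathcal G)-J_\Pi(A)|\le CL\eta_r.
$$

*Moreover, for every dataset,*

$$
|\hat J(A;\mathcal G)|\le CL\big(1+\eta_re^{7rf(r)}\big).
$$

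*Proof:* See Appendix E. ∎

The adaptation samples are reused, but only to locate $F(t)$ relative to $\beta$. They do this for all thresholds at once, so overfitting by $A$ does no harm. The held-out samples then resolve $\phi$ within a short window. Averaging over orderings turns a bound on the mean magnitude of $\psi$ into a deterministic bound on the score. We make no claim of computational efficiency.

## VI. Conclusion

For selection among finitely many rules, meta-learning multiplies the effective sample size of CVaR-based layer allocation by the factor $\Lambda$ in (2), in the worst case. This factor is limited both by the number of held-out samples and by the logarithm of the number of deployments. It equals one in the protocol of [1].

These worst-case results do not conflict with the gains observed in [1] for Rician deployments. In particular, the populations that force the dependence on $N-K$ use finely resolved gains and are not physical fading models. Open problems include the gap for coarsely quantized gains and the sharp SNR dependence in Corollary 2 for $M\ge2$.

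## Appendix

### A. Proof of Proposition 1

*1) Upper bound.* The gap never exceeds $L$, so assume $D\ge d$. Suppose a score has bias at most $B$ for every rule and magnitude at most $V$. By Hoeffding's maximal inequality, maximizing its average over $D$ datasets gives an expected gap of at most

$$
2B+2V\sqrt{2\ln(2|\mathcal A|)/D}\le2B+CV\sqrt{d/D}. \tag{5}
$$

If $\Lambda<28$, use the standard score $R_\beta(A(g_1,\dots,g_K);\hat F)$, where $\hat F$ is the empirical distribution of all $N$ samples. Here $V=L$. Generate the gains from independent uniform variables $U_i$ by the right-continuous quantile function, so that

$$
g_i<t\iff U_i<F(t). \tag{6}
$$

Let $\hat u(p)$ be the fraction of the $U_i$ below $p$. By monotonicity,

$$
\sup_p|\phi(\hat u(p))-\phi(p)|\le\beta^{-1}\sup_{p\le\beta}|\hat u(p)-p|.
$$

The process $(\hat u(p)-p)/(1-p)$ is a martingale. Doob's $L^2$ inequality bounds the expectation of the right-hand side by $3/\sqrt{\beta N}$. By (1), $B\le3L/\sqrt{\beta N}$, and (5) gives the claim.

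If $\Lambda\ge28$, take $r=\lfloor\Lambda/28\rfloor\asymp\Lambda$. If $\beta Nr<1$, the trivial bound $L$ suffices. Otherwise Proposition 5 applies, since $N_2\ge H/3\ge r$. We have $r\le\ell/(14f(\ell))\le\ell$, so

$$
e^{7rf(r)}\sqrt{d/D}\le e^{\ell/2}\sqrt{d/D}\le2.
$$

Again (5) gives the claim.

*2) Lower bound, first term.* Choose

$$
r=\min\{H,\lceil2\ell/f(\ell)\rceil\}\le2\Lambda. \tag{7}
$$

If $r<H$, then $r\ge\ell/f(\ell)$, and therefore

$$
e^{f(r)}\ge e^{f(\ell)}/\sqrt{f(\ell)}\ge e^{f(\ell)/2}.
$$

This gives $rf(r)\ge\ell$. Whether or not $r<H$, Proposition 4(a) yields

$$
\mathrm{TV}(Q_+,Q_-)\le\tfrac12e^{-\ell}\le\frac d{2D}. \tag{8}
$$

We apply Assouad's argument [25]. Take $d$ pairs of populations from Proposition 4 with $M=1$, using disjoint sets of gain values. For $\mathbf b\in\{\pm\}^d$, the population $\Pi_{\mathbf b}$ draws a uniform type $i\in[d]$ and then draws from member $b_i$ of pair $i$.

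Let $A_{\mathbf b}$ read the type from its first sample and apply an optimal single-layer rule for member $b_i$. Such a rule exists because the gains take finitely many values, and it is feasible for every $M$. Let $\mathcal A=\{A_{\mathbf b}\}$.

By Proposition 4(b), using $A_{\mathbf b'}$ under $\Pi_{\mathbf b}$ loses at least $cL\eta_r/d$ for each $i$ with $b_i'\ne b_i$. By (8), flipping one bit changes the law of all $D$ datasets by at most $1/2$ in total variation. For uniform $\mathbf b$, each bit is thus chosen wrongly with probability at least $1/4$. Hence $\mathcal E_d\ge cL\eta_\Lambda$.

*3) Lower bound, second term.* Choose $t_0$ with $\log_2(1+t_0P)=L/2$, and let $\zeta=\frac13\min\{1,\sqrt{d/D}\}$. A deployment has a uniform type $i\in[d]$ and a deterministic gain whose value identifies $i$. With probability $(1+b_i\zeta)/2$ the gain is at least $S$. Otherwise it lies in $[t_0,S)$.

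On type $i$, let $A_{\mathbf b}$ send one full-power layer, with threshold $S$ if $b_i=+$ and $t_0$ otherwise. A wrong bit loses $L\zeta/(2d)$. Flipping one bit gives relative entropy at most $3D\zeta^2/d\le1/3$ between the data laws. Pinsker's inequality and the preceding argument give $\mathcal E_d\ge cL\zeta$. ∎

### B. Proofs of Proposition 2 and Corollary 2

Apply Proposition 4 with $r$ from (7) and $d=1$. By (8), the two laws of the meta-training data have common mass at least $1/2$. Both gaps are nonnegative for every returned rule. Integrating Proposition 4(b) against the common mass proves the first claim of Proposition 2. Replacing $H$ by $N$ proves the second, since then $r\le C\min\{N,\ell\}$.

The lower bound of Corollary 2 follows from Proposition 4 with $r=H$. For the upper bound, note that the law of a dataset determines the expected score of every rule. Maximizing this expectation to arbitrary accuracy loses at most twice the bias. If $H=1$, use the empirical score of Appendix A. Otherwise use Proposition 5 with $r=N_2\ge H/3$, or the trivial bound $L$ if $\beta Nr<1$. ∎

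### C. Proof of Proposition 3

Let $k\sim\mathrm{Bin}(n,\beta)$, and put

$$
\omega=\mathbb E\phi(k/n)=\frac{\mathbb E|k-n\beta|}{2n\beta}.
$$

If $n\beta\le1$, then $\omega\ge(1-\beta)^n\ge1/4$. Otherwise $k$ has variance at least $n\beta/2$ and fourth central moment at most $4(n\beta)^2$. Hölder's inequality then gives $\omega\ge c/\sqrt{n\beta}$.

Choose $t_0$ with $\log_2(1+t_0P)=\omega L/2$. In every deployment, let the gain be $t_0$ with probability $\beta$ and $S$ otherwise. One full-power layer at $t_0$ has true and empirical CVaR rate $\omega L/2$. One at $S$ has true CVaR rate zero, but expected empirical CVaR rate $\omega L$. By the law of large numbers, the latter is selected with probability tending to one. ∎

### D. Proof of Proposition 4

We first construct a signed measure that annihilates polynomials but detects a kink.

**Lemma 1.** *For every integer $n\ge1$ there is a finitely supported signed measure $\nu$ on $[-n,n]$ that annihilates all polynomials of degree at most $2n$ and satisfies*

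$$
|\nu|(\{0\})=1,\qquad\int(1+x^2)e^{x^2/(2n)}\,d|\nu|\le C,\qquad\int x^-\,d\nu\ge\frac1{13}.
$$

*Proof:* Let $\Xi=\{1/3,2/3,1,2,\dots,n\}$ and

$$
\omega_\xi=\prod_{\xi'\in\Xi\setminus\{\xi\}}\frac{\xi'^2}{\xi'^2-\xi^2}.
$$

Let $\nu$ have mass $-1$ at zero and mass $\omega_\xi/2$ at each of $\pm\xi$. Lagrange interpolation at the nodes $\xi^2$ shows that $\nu$ annihilates even polynomials of degree at most $2n+2$. Odd polynomials are annihilated by symmetry.

For an integer node $i$, the other integer nodes contribute to $|\omega_i|$ the factor

$$
\frac{2(n!)^2}{(n-i)!(n+i)!}=2\prod_{j=1}^i\Big(1-\frac i{n+j}\Big)\le2e^{-i^2/(2n)}.
$$

The two fractional nodes contribute at most $C/i^4$. The weights $\omega_{1/3}$ and $\omega_{2/3}$ are bounded because $\sum j^{-2}<\infty$. This proves the integral bound on $|\nu|$.

Finally, partial fractions give

$$
\prod_\xi\frac{\xi^2}{\xi^2+u^2}=\sum_\xi\omega_\xi\frac{\xi^2}{\xi^2+u^2}.
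$$

The left side is at least $e^{-13u^2}$, since $\sum_\xi\xi^{-2}<13$. Integrating over $u>0$ gives $2\int x^-d\nu=\sum_\xi\omega_\xi\xi\ge(13\pi)^{-1/2}>2/13$. ∎

Take $n=4r$ in Lemma 1, and set

$$
T=\sqrt{\beta Nr},\qquad\epsilon=\kappa\eta_r,\qquad d\mu=c_0e^{x^2/(2n)}d|\nu|.
$$

Here $c_0\in[c,1]$ makes $\mu$ a probability measure. The small universal constant $\kappa>0$ is fixed at the end, and until then no constant depends on it. Note that $\epsilon\le\kappa$ and $\epsilon T\le\kappa$.

*1) Weak and strong clients.* A deployment has a parameter $x\sim\mu$. Each of its samples is independently *weak* with probability

$$
p(x)=\frac{\beta(1+\epsilon x)^2}{Z(x)},\qquad Z(x)=1-\beta+\beta(1+\epsilon x)^2,
$$

and *strong* otherwise. With $y=\epsilon x$,

$$
\varphi(x)\triangleq\phi(p(x))=(1-\beta)(-2y-y^2)^+/Z(x).
$$

Thus $0\le\varphi\le2|y|$ and $|\varphi-2(1-\beta)y^-|\le Cy^2$. For small $\kappa$, Lemma 1 gives

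$$
\int\varphi\,d\nu\ge\frac\epsilon{20},\qquad0<\bar z\triangleq\int\varphi\,d\mu\le C\epsilon\le\frac12. \tag{9}
$$

Let $B_x=\mathrm{Bin}(K,p(x))$. The squared Hellinger affinity between the Bernoulli laws with parameters $p(x)$ and $\beta$ is

$$
1-\beta(1-\beta)(|1+y|-1)^2/Z(x)\ge1-\beta y^2.
$$

Consequently,

$$
\mathrm{TV}(B_x,B_0)\le\sqrt{K\beta}\,|y|\le\kappa|x|. \tag{10}
$$

For $N$ samples of which $k$ are weak, the likelihood ratio of $x$ against $0$ is

$$
W_k(x)=(1+\epsilon x)^{2k}/Z(x)^N.
$$

*2) Windows.* Hints are indexed by a finite set $\mathcal I$ of nonnegative integers. We specify when a hint is *open*, and we assign it a weight $G_a(x)$. Since $r\le H$, the following cases are exhaustive:

- Case I: $r<H$ and $T<H$.
- Case II: $H\le T$ and $H<\beta N$. Here $r\le H\le T\le\beta N$.
- Case III: $r=H\ge\beta N$. Here $\beta N\le T$.

In Case I there is one hint. It is always open and has weight $G\equiv1$.

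In Cases II and III, hint $a$ is open when at least $a$ samples are weak and at least $K-a-2H+1$ are strong. For $K$ samples, this means that the weak count lies in $[a,a+2H)$. For $N$ samples, it implies that the weak count lies in $[a,a+3H)$.

In Case III take $\mathcal I=\{0\}$. By Markov's inequality, the hint is open with $B_0$-probability at least $1/2$.

In Case II, Chebyshev's inequality and $|\beta K-\beta N|\le H\le T$ give $|k-\beta N|\le3T$ with $B_0$-probability at least $3/4$. These counts are covered by the windows $[a,a+2H)$, where $a$ is a nonnegative multiple of $H$ with $|a-\beta N|\le4T$. Divide these values of $a$ into three classes according to $a/H$ modulo $3$. Let $\mathcal I$ be a class whose windows have total probability at least $1/4$.

In every case, at most one hint is open for $K$ or for $N$ samples. Under $B_0$, some hint is open with probability $p_0\ge1/4$.

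In Cases II and III, define

$$
G_a(x)=\frac{(1+\gamma_ax/r)^r}{W_a(x)},\qquad\gamma_a=2(a-\beta N)\epsilon.
$$

Then $|\gamma_a|\le8\kappa$. As a function of $y$, $\ln Z$ has second derivative bounded in magnitude by $4\beta$. Hence $|\ln Z-2\beta y|\le2\beta y^2$ for all real $y$. In Case II we have $a\le5\beta N$, and $|y|\le4\kappa$ for $|x|\le n$. In Case III we have $a=0$. In both cases, for $|x|\le n$,

$$
|\ln W_a(x)-\gamma_ax|\le C\beta N\epsilon^2x^2\le C\kappa^2x^2/r.
$$

The same final bound holds for $|r\ln(1+\gamma_ax/r)-\gamma_ax|$. So $|\ln G_a(x)|\le\kappa x^2/(2n)$ for small $\kappa$. In all three cases, on $[-n,n]$,

$$
0<G_a(x)\le e^{x^2/(2n)},\qquad|G_a(x)-1|\le\kappa e^{x^2/(2n)}. \tag{11}
$$

*3) Hints and gains.* Under $\Pi_b$, draw hints $\sigma_a\in\{\pm1\}$, independently given $x$, with

$$
\mathbb E[\sigma_a\mid x]=b\,h_a(x),\qquad h_a\,d\mu=c_0G_a\,d\nu.
$$

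This is possible because $|h_a|\le1$ by (11).

Each sample carries a label. In Case I the label is the hint itself. In the other cases we use Shamir's scheme [23] over a prime field $\mathbb F$ of odd order greater than $N^2$. For each $a$, the deployment draws independent uniform polynomials $\pi_a^{\rm w}$ and $\pi_a^{\rm s}$, of degrees less than $a$ and less than $K-a-2H+1$, respectively. A polynomial with a nonpositive degree bound is zero. The label of a sample consists of:

- the masked hints $\sigma_a+\pi_a^{\rm w}(0)+\pi_a^{\rm s}(0)$ for all $a\in\mathcal I$;
- a fresh uniform point $\zeta\in\mathbb F\setminus\{0\}$;
- all values $\pi_a^{\rm w}(\zeta)$ if the sample is weak, or all values $\pi_a^{\rm s}(\zeta)$ if it is strong.

The values of a uniform polynomial of degree less than $j$ at up to $j$ distinct points are independent and uniform. Therefore, if hint $a$ is not open, the conditional law of the labels does not depend on $\sigma_a$. If it is open and the evaluation points are distinct, interpolation recovers $\sigma_a$. The points are distinct with probability at least $1/2$, independently of $x$, the hints, and the weak count.

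Encode the labels injectively as gain values, in $[t_0,t_0+\Delta]$ for weak samples and in $[S,S+\Delta]$ for strong ones. The value $t_0<S$ is chosen in Step 6, and $\Delta>0$ is arbitrarily small. Any given finite set can be avoided. Given $x$, the hints, and the polynomials, the gains are independent and identically distributed, so this defines a deployment.

The proof uses only $N-K+1\le H\le N$, so it remains valid with $H=N$. Then Case II cannot occur and there is no masking. The label can be taken to be the single hint, which leaves four gain values.

*4) Proof of (a).* Given the weak count $k$ and the open hint, if any, the law of the dataset depends on neither $b$ nor $x$. Let $w_k$ be the $\mathrm{Bin}(N,\beta)$ probabilities. If hint $a(k)$ is open at count $k$, the pair $(k,\sigma)$ has probability $\frac12w_k\int W_k(1+b\sigma h_{a(k)})\,d\mu$. Summing over such counts,

$$
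\mathrm{TV}(Q_+,Q_-)\le\sum_kw_k\Big|\int W_kG_{a(k)}\,d\nu\Big|. \tag{12}
$$

In Cases II and III the integrand is the polynomial

$$
(1+\gamma_ax/r)^r(1+\epsilon x)^{2(k-a)},\qquad0\le k-a<3H.
$$

If $r=H$, its degree is at most $7r\le2n$, and (12) vanishes.

If $r<H$, we are in Case II. Expand the second factor in powers of $x$. Terms of order at most $n$, multiplied by the first factor, are annihilated by $\nu$. On $[-n,n]$ the first factor is at most $2^r$. Hence

$$
\mathrm{TV}(Q_+,Q_-)\le C2^r\sum_{j>n}\binom{6H}j(\epsilon n)^j\le C2^r\sum_{j>4r}\Big(\frac{6e\kappa H}T\Big)^j\le\frac12\Big(\frac H{4T}\Big)^r
$$

for small $\kappa$. This proves (a), because $e^{f(r)}\le4T/H$.

In Case I, let $x$ be complex with $|x|\le n/\sqrt\kappa$. Then $\beta|y|^2\le16\kappa r/N\le1/8$. Since $\operatorname{Re}\big[(1+y)^2\big]\ge|1+y|^2-2|y|^2$, the function $Z$ has no zero in this disk, and

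$$
\sum_kw_k|W_k(x)|=\Big(\frac{1-\beta+\beta|1+y|^2}{|Z(x)|}\Big)^N\le(1-4\beta|y|^2)^{-N}\le e^{128\kappa r}\le e^r.
$$

By Cauchy's formula, the Taylor coefficients $W_{k,j}$ satisfy $\sum_kw_k|W_{k,j}|\le e^r(\sqrt\kappa/n)^j$. Lemma 1 then bounds (12) by

$$
Ce^r\sum_{j>2n}\kappa^{j/2}\le\tfrac12\,4^{-r}
$$

for small $\kappa$. Here $e^{f(r)}<4$, so (a) follows.

*5) The information in a hint.* Consider the $K$ samples of a new deployment. Let $\mathcal O$ be the event that a hint is recovered as in Step 3, and call this hint $\sigma$. Let $\mathcal K_a$ be the set of weak counts that open hint $a$. Then

$$
\Gamma\triangleq\mathbb E_b[\mathbf 1_{\mathcal O}\,b\sigma(\varphi-\bar z)]=p_1c_0\int(\varphi-\bar z)\sum_aB_x(\mathcal K_a)G_a(x)\,d\nu.
$$

Here $p_1\ge1/2$ is the probability of distinct evaluation points, or $p_1=1$ if none are used. By (10) and (11), the sum differs from $p_0$ by at most $\kappa|x|+\kappa e^{x^2/(2n)}$. Also $|\varphi-\bar z|\le C\epsilon(1+|x|)$ and $\int d\nu=0$. Lemma 1 and (9) give

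$$
\Gamma\ge p_1c_0(\epsilon/80-C\kappa\epsilon)\ge c\epsilon. \tag{13}
$$

Under the mixture $\bar\Pi=(\Pi_++\Pi_-)/2$, the open hint is uniform given $x$ and $k$. The conditional mean of $\varphi$ given all $K$ samples is therefore $\mathbb E[\varphi\mid k]$. By (10),

$$
\mathbb E\big|\mathbb E[\varphi\mid k]-\bar z\big|=\sum_k\Big|\int(\varphi-\bar z)\big(B_x(k)-B_0(k)\big)d\mu\Big|\le C\kappa\epsilon. \tag{14}
$$

*6) Proof of (b).* In (1), layers with threshold above $t_0+\Delta$ have weight $z=\varphi(x)$, and the other layers have weight at most one. Telescoping the rates within each group shows that every allocation is dominated by a full-power allocation with thresholds in $\{t_0,S\}$. This holds for all deployments at once, up to an error $o(1)$ that tends to zero uniformly as $\Delta\to0$.

For $M=1$, choose $t_0$ by $\log_2(1+t_0P)=\bar zL$. The two allocations have CVaR rates $\bar zL$ and $zL$. After subtracting their mean, these rates are

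$$
U(v,z)=vL(z-\bar z)/2,\qquad v\in\{\pm1\}.
$$

Under $\Pi_b$, play $v=b\sigma$ on $\mathcal O$, and play the better constant sign on its complement. This rule has $\mathbb EU\ge L\Gamma/2$. Clearly $U(v,z)\le L|z-\bar z|$.

For $M\ge2$, put $\chi=SP/(2+SP)\asymp L_M$, and choose $t_0$ by $t_0P/(2+t_0P)=\bar z\chi$. Give power $(1+v)P/2$ to the layer at $S$, where $v\in[-1,1]$. After subtracting the rate at $v=0$, the CVaR rate is

$$
U(v,z)=z\log_2(1+\chi v)-\log_2(1+\bar z\chi v).
$$

Concavity of the logarithm and $\bar z\le1/2$ give

$$
U(v,z)\le\log_2\frac{1+z\chi v}{1+\bar z\chi v}\le3\chi|z-\bar z|.
$$

For $|v|\le1/2$ we also have $U(v,z)\ln2\ge\chi[v(z-\bar z)-v^2z]$. Under $\Pi_b$, play $v=\alpha b\sigma$ on $\mathcal O$ and $v=0$ otherwise. By (9) and (13), a small constant $\alpha$ independent of $\kappa$ gives

$$
\mathbb EU\ge\chi(\alpha\Gamma-\alpha^2\bar z)/\ln2\ge cL_M\epsilon.
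$$

In both cases, the subtracted rate has the same expectation $J_0$ under $\Pi_+$ and $\Pi_-$. We have shown that $J_{\Pi_b}^*\ge J_0+cL_M\epsilon$. Since $U$ is affine in $z$ and at most $CL_M|z-\bar z|$, (14) shows that every rule satisfies

$$
\tfrac12\big(J_{\Pi_+}(A)+J_{\Pi_-}(A)\big)\le J_0+C\kappa L_M\epsilon+o(1).
$$

Fixing $\kappa$ small enough, and then $\Delta$ small enough, proves (b). ∎

### E. Proof of Proposition 5

Here $N_1\ge N/2$, $N_2\ge H/3$, and $\eta_r=(\beta Nr)^{-1/2}\le1$. We use three standard facts.

- Jackson's theorem [24]: an $a$-Lipschitz function on $[-1,1]$ is uniformly within $Ca/j$ of a polynomial of degree at most $j$, for every $j\ge1$.
- A polynomial of degree at most $j$, bounded by one on $[-1,1]$, has absolute coefficient sum at most $C3^j$. This follows from its Chebyshev expansion.
- Bernstein's inequality: if $k\sim\mathrm{Bin}(N_1,p)$, each of the events $\pm(k-N_1p)\ge N_1y$ has probability at most $\exp(-N_1y^2/(2(p+y)))$.

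**Lemma 2.** *There is a polynomial $q$ of degree at most $N_2$ such that, for all $p\ge0$ and $x\ge2$,*

$$
|q(p)-\phi(p)|\le C\eta_r\quad\text{if }|p-\beta|\le2\delta, \tag{15}
$$

$$
|q(p)-\phi(p)|\le C\eta_re^{3rx}\quad\text{if }|p-\beta|\le\delta x, \tag{16}
$$

$$
\sum_j|q_j|(\beta+\delta x)^j\le C\eta_re^{3rx+rf(r)}. \tag{17}
$$

*Proof:* First suppose $\delta\le\beta/4$. Put $w=2\delta/\beta\le1/2$. Then $r/N_1\le\beta$, so

$$
2\sqrt{r/(\beta N)}\le w\le Cr\eta_r.
$$

We approximate $\phi$ by a polynomial in a high power of $p$, which keeps the coefficients small. Define

$$
s=\lfloor\min\{N_2/r,1/w\}\rfloor\ge1,\qquad y(p)=\frac{(p/\beta)^s-1}{2sw}.
$$

Then $sw\le1$ and

$$
\frac1{sw}\le2\max\Big\{\frac r{N_2w},1\Big\}\le3e^{f(r)}.
$$

Write $p=\beta(1+v)$. For $|v|\le w$ we have $|y|\le1$ and $dy/dv\ge(1-w)^{1/w}/(2w)\ge1/(8w)$. On this range, $\phi$ is an $8w$-Lipschitz function of $y$ that vanishes at zero. Extend it to $[-1,1]$ with the same Lipschitz constant. Jackson's theorem gives a polynomial $Q$ of degree at most $r$ with error at most $Cw/r$. Its absolute coefficient sum is at most $Cw3^r$.

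Set $q(p)=Q(y(p))$. Its degree is at most $rs\le N_2$, and (15) holds. If $|p-\beta|\le\delta x$, then $|y|\le(x/4)e^{x/2}\le e^x$ and $\phi(p)\le wx$. These bounds give (16). Expanding $q$ in powers of $p$ gives

$$
\sum_j|q_j|(\beta+\delta x)^j\le Cw3^r\Big(\frac{e^x}{sw}\Big)^r\le Cr\eta_r9^re^{rx+rf(r)},
$$

which implies (17).

Now suppose $\delta>\beta/4$. The definition of $\delta$ then gives $\delta\le Cr/N_1$, so

$$
\tfrac12\le\sqrt{\delta/\beta}\le Cr\eta_r.
$$

The even function $u\mapsto\phi(6\delta u^2)$ is $2\sqrt{6\delta/\beta}$-Lipschitz. Apply Jackson's theorem with degree $2r$ and take the even part $Q(u^2)$. The error is at most $C\eta_r$, and the absolute coefficient sum is at most $Cr\eta_r9^r$.

Set $q(p)=Q(p/(6\delta))$, which has degree at most $r$. Since $\beta+2\delta\le6\delta$, (15) holds. Since $\beta+\delta x\le6\delta x$, the left side of (17) is at most $Cr\eta_r(9x)^r$. Together with $\phi\le1\le Cr\eta_r$, this proves (16) and (17). ∎

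*1) Localization.* Condition on the deployment and use the coupling (6). The quantities in (4) then depend on $t$ only through $p=F(t)$. We regard them as functions of $p\in[0,1]$, computed from uniform samples.

Call $p$ *settled* if one of the following holds:

- $p\le\beta$ and $k(p)<N_1(\beta-\delta)$;
- $p\ge\beta$ and $k(p)\ge N_1(\beta+\delta)$.

Let $X$ be the smallest number in $[2,\infty)$ such that every unsettled $p$ satisfies $|p-\beta|\le\delta X$. It depends only on the pilot.

By monotonicity of $k$, the event $X>x$ forces one of the points $\beta\pm\delta x$ to lie in $[0,1]$ and be unsettled. For $x\ge2$, this requires a binomial deviation of at least $N_1\delta x/2$. Hence

$$
\Pr[X>x]\le2\exp\Big(-\frac{N_1\delta^2x^2}{8(\beta+2\delta x)}\Big)\le2e^{-4rx}.
$$

It follows that

$$
\mathbb EX^2\le C,\qquad\mathbb E[e^{3rX}\mathbf 1_{X>2}]\le C,\qquad\mathbb Ee^{3rX}\le Ce^{6r}. \tag{18}
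$$

Similarly, the event $E_0=\{|k(\beta)-N_1\beta|\ge N_1\delta\}$ has probability at most $2e^{-32r}$. Outside $E_0$, every unsettled $p$ falls in the middle branch of (4).

*2) Bias.* Given the pilot, the mean $\bar\psi(p)$ of $\psi(p)$ is $1-p/\beta$, $q(p)$, or $0$, according to the branch. It equals $\phi(p)$ when $p$ is settled. In either outer branch, its error is at most $|p-\beta|/\beta$. By (15) and (16),

$$
\sup_p|\bar\psi(p)-\phi(p)|\le C\eta_r\big(1+e^{3rX}\mathbf 1_{X>2}\big)+\frac\delta\beta X\mathbf 1_{E_0}.
$$

We have $\delta/\beta\le Cr^2\eta_r$. By (18) and the Cauchy–Schwarz inequality, the right side has expectation at most $C\eta_r$.

The allocation is determined by the pilot, and its layer rates sum to at most $L$. By (1), the score for one ordering has bias at most $CL\eta_r$. Averaging over orderings and over deployments preserves this bound.

*3) Magnitude.* Fix a dataset and rank its entries, breaking ties arbitrarily. Every set $\{i:g_i<t\}$ is an initial segment of this ranking. Under a uniformly random ordering, the ranks have the same law as those of independent uniform samples. Hence, for every dataset,

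$$
|\hat J(A;\mathcal G)|\le L\,\mathbb E\sup_p|\psi(p)|,
$$

where the expectation is computed for uniform samples.

The function $\psi$ vanishes above $\bar p=\beta+\delta X$, and each $Y_j$ is nondecreasing. Thus

$$
\sup_p|\psi(p)|\le1+Y_1(\bar p)/\beta+\sum_j|q_j|Y_j(\bar p).
$$

Given the pilot, $Y_j(\bar p)$ has mean at most $\bar p^{\,j}$. By (17), (18), and $f(r)\ge1$,

$$
\mathbb E\sup_p|\psi(p)|\le2+Cr^2\eta_r+C\eta_re^{6r+rf(r)}\le C\big(1+\eta_re^{7rf(r)}\big).
$$

This completes the proof. ∎
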